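# Near-Optimal Nonsmooth Finite-Sum Optimization Using Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad minimizes a convex function on a ball of radius $R$ to error $O(\Lambda R/\sqrt N)$ using $N$ stochastic subgradients, where $\Lambda$ bounds the trace of the square root of their second-moment matrix. When the objective is an average of $n$ functions, variance reduction is known to improve such rates under smoothness or with proximal oracles. We show that low effective rank can replace both. We present Pada-VR, which attains error $\tilde O(\Lambda R/N)$ on nonsmooth convex finite sums after a polylogarithmic number of passes. After $K$ passes, the leading $\tilde\Omega(K)$ directions also drop out of $\Lambda$. The method knows neither these directions nor the spectrum, and its guarantee is independent of the dimension. For spectra decaying like $j^{-\alpha}$ we prove a matching lower bound: up to logarithms, the minimax error after $K\le n/100$ passes is $n^{-\min\{1,\alpha/2\}}K^{-\alpha/2}$. The corresponding guarantee for stochastic gradient descent is $n^{-1/2}K^{-1/2}$.

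## 1 Introduction

High-dimensional data is often dense but has low *effective rank*. Krummenacher, McWilliams, Kilcher, Buhmann and Meinshausen [1] argued that this is the natural regime for the full-matrix variant of AdaGrad [2], called Ada-Full. Its regret is governed by $\operatorname{tr}(\mathbf G_T^{1/2})$, where $\mathbf G_T$ is the sum of the gradient outer products. They approximated Ada-Full using random projections, obtained their best training results by adding the variance reduction of SVRG [3], and proposed a study of this combination on problems of low effective rank.

The regret bound alone does not say what is to be gained. A scalar step size already attains $(\operatorname{tr}\mathbf G_T)^{1/2}$, which is smaller [4]. With fresh samples at every step, no method improves on the rate $1/\sqrt N$, even in one dimension [5].

In this work we show that on finite sums the two ideas together change the rate from $1/\sqrt N$ to $1/N$ or better, without smoothness. Section 2 states the result. In Section 3.1 we develop PadaGrad, an online method that uses a reweighted AdaGrad matrix as the covariance of a perturbation. In Section 3.2 we add variance reduction to obtain Pada-VR. Section 4 shows that the resulting rate is optimal, up to logarithms, for the power-law spectra considered in [1].

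### 1.1 Related work

Later approximations of Ada-Full use deterministic sketches [6, 7] and retain the rate $1/\sqrt N$. AdaGrad step sizes combined with SVRG give faster rates under Hölder smoothness, but the gain vanishes in the nonsmooth case [8]. Block-coordinate Frank–Wolfe [9] keeps one affine minorant per component, as we do. Without strong convexity it also gives $1/\sqrt N$. Liu et al. [10] exploit spectral decay for quadratics and for functions with Lipschitz Hessians.

With a proximal oracle, averages of $M$-Lipschitz functions can be minimized at the rate $\sqrt n\,MR/N$, which is optimal in the worst case [11]. We replace $\sqrt n\,M$ by $\Lambda$ and use only subgradients. Dong et al. [12] obtain nearly linear query counts when each component depends on a small, known set of coordinates.

Recent work [13, 14] shows that a mismatch between the geometries of the domain and of the gradients permits faster rates than the classical ones, in [14] by Steiner-point methods. These results concern a single function in a given geometry. On a finite sum, each of their queries costs a full pass.

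**Perturbed leaders and Steiner points.** Our online method averages the minimizers of randomly tilted cumulative losses, as in Gaussian smoothing [15]. We control its movement by integrating by parts against a nonnegative increment. This idea comes from the use of Steiner points for chasing convex bodies [16, 17]. The covariance update follows the principle of online covering [18], and the outer loop is related to level methods [19]. The lower bounds use the random rotation technique, as in [11].

### 1.2 Problem setting

We minimize
$$F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta)\quad\text{over}\quad \mathcal B=\{\beta\in\mathbb R^p:\|\beta\|\le R\},$$
where each $f_i$ is convex. The minimum value is $F^{\rm opt}$. A *query* $(i,\beta)$ with $\beta\in\mathcal B$ returns $f_i(\beta)$ and a subgradient, and hence an affine minorant of $f_i$, which we call the *tangent*. A *pass* is $n$ queries. The set of all subgradients that the oracle can return is $\mathcal G$, and $\|g\|\le M$ on $\mathcal G$.

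We write $x_+=\max\{x,0\}$. The projections onto a subspace $V$ and its complement are $\mathbf P_V$ and $\mathbf P_V^\perp$. The nuclear norm is $\|\mathbf X\|_*=\operatorname{tr}((\mathbf X\mathbf X^\top)^{1/2})$.

## 2 Finite sums in high dimensions

We measure effective rank by the quantity in the Ada-Full bound, after removing $\tau$ directions:
$$\Lambda_{\tau,T}=\min_{\dim V\le\tau}\ \sup\ \operatorname{tr}\Big[\Big(\sum_{t=1}^T w_t\,\mathbf P_V^\perp g_tg_t^\top\mathbf P_V^\perp\Big)^{1/2}\Big].\tag{1}$$
The supremum is over $g_1,\dots,g_T\in\mathcal G$ and probability vectors $w$. In particular $\operatorname{tr}(\mathbf G_N^{1/2})\le\Lambda_{0,N}\sqrt N$, so the regret bound of [2] gives error $O(\Lambda_{0,N}R/\sqrt N)$.

For illustration, suppose that $\mathcal G$ lies in an ellipsoid $\{\mathbf Sz:\|z\|\le1\}$ with semi-axes at most $s_1\ge s_2\ge\cdots$. Then
$$\Lambda_{\tau,T}\le\Big(\sum_{j=\tau+1}^{\tau+T}s_j^2\Big)^{1/2}.\tag{2}$$
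To see this, let $V$ be spanned by the $\tau$ longest axes. The trace in (1) equals $\|\mathbf P_V^\perp\mathbf S\mathbf Z\|_*$ for a matrix $\mathbf Z$ with $T$ columns and $\|\mathbf Z\|_F\le1$. It is therefore at most $\|\mathbf P_V^\perp\mathbf S\,\mathbf P_{\operatorname{range}(\mathbf Z)}\|_F$, which gives (2).

Our main result is the following (see A.2 for the proof).

**Theorem 1.** *Given an integer $\tau\ge1$ and $0<\epsilon\le MR$, Pada-VR makes at most*
$$N=O\big(n\tau\log^6(3n\tau MR/\epsilon)\big)$$
*queries. It returns $\hat\beta\in\mathcal B$ and a number $\underline F\le F^{\rm opt}$ such that*
$$\mathbb E\big[F(\hat\beta)-\underline F\big]\le\frac{3\Lambda_{\tau,N}R}{n\tau}+\epsilon .$$
*Its only inputs are $n,R,M,\tau$ and $\epsilon$.*

The tolerance $\epsilon$ enters the cost only through a logarithm. Thus the error is $\tilde O(\Lambda_{\tau,N}R/N)$, where $\tau$ is the number of passes up to logarithms.

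Both the finite sum and the low effective rank are needed. For a general Lipschitz function, $\Lambda_{\tau,N}$ can be as large as $M\sqrt N$, and the bound reduces to the classical rate. When $\Lambda_{0,N}$ is bounded, polylogarithmically many passes give error $O(1/n)$, where stochastic gradient descent guarantees about $1/\sqrt n$.

## 3 Combining full-matrix adaptivity with variance reduction

The variance-reduced losses constructed below are nonnegative. Their total at a suitable comparator is controlled by the progress of a lower bound on $F^{\rm opt}$. We therefore want an online method whose additive cost has no $\sqrt T$ term, and we can afford a polylogarithmic factor in front of the comparator's loss.

### 3.1 PadaGrad: perturbing with the AdaGrad matrix

In round $t$ the learner plays $\beta_t\in\mathcal B$, observes an affine function $a_t$ with gradient $h_t$, and suffers $a_t(\beta_t)_+$. The method has parameters $\tau$ and $\Lambda$. We describe it for $R=\Lambda=1$. In general it is run on the functions $\beta\mapsto a_t(R\beta)/(\Lambda R)$, and its predictions are multiplied by $R$.

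The state consists of a subspace $U$ of leading directions, a matrix $\mathbf H\succeq0$ and a regularized cumulative loss $L$. For $v\in U\cap\mathcal B$ and $\xi\in\mathbb R^p$ let
$$\phi(v,\xi)=\min\{L(\beta)-\langle\xi,\beta\rangle:\ \beta\in\mathcal B,\ \mathbf P_U\beta=v\},\tag{3}$$
and let $\beta(v,\xi)$ be the minimizer. Write $\phi(v)$ and $\beta(v)$ for their expectations when $\xi$ is a centered Gaussian with covariance $\mathbf C=\mathbf H^{1/2}$. Set $\phi(v)=\infty$ for $v\in U\setminus\mathcal B$. Finally, let
$$\pi(dv)\propto e^{-\tau\phi(v)}\gamma_U(dv),\tag{4}$$
where $\gamma_U$ is the standard Gaussian measure on $U$, a point mass if $U=\{0\}$. The method thus uses exponential weights on $U$ and a perturbed leader on $U^\perp$.

**Algorithm 1** PadaGrad

**Input:** $\tau\ge1$. Set $U=\{0\}$, $\mathbf H=0$ and $L(\beta)=\frac12\|\beta\|^2$.

**for** $t=1,\dots,T$ **do**

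1. Play $\beta_t=\mathbb E_{v\sim\pi}\,\beta(v)$ and receive $a_t$.
2. *Project:* $\tilde h_t=\mathbf P_U^\perp h_t$.
3. If $\|\tilde h_t\|^2>1/\tau$, set $U\leftarrow U+\operatorname{span}(h_t)$ and go to the next round.
4. Set $L\leftarrow L+(a_t)_+$.
5. Set $\mathbf H\leftarrow\mathbf H+w_t\tilde h_t\tilde h_t^\top$, using the least $w_t\ge0$ for which the new matrix satisfies $\tilde h_t\tilde h_t^\top\preceq\mathbf H^{1/2}$.

**end for**

Step 5 is well defined, because the square root is continuous and operator monotone and $w_t=\|\tilde h_t\|^2$ is feasible. Ada-Full gives every gradient weight one. Here a gradient receives weight only until the ellipsoid of $\mathbf C$ contains it. We obtain the following bound (see A.1 for the proof).

**Proposition 2.** *Let $1\le\tau\le T$ and $\ell\ge1+\ln(T\max\{1,M/\Lambda\})$. Suppose that $\|h_t\|\le M$ and $a_t\le MR$ on $\mathcal B$. Suppose also that some subspace $V$ of dimension at most $\tau$ satisfies*
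$$\big\|\mathbf P_V^\perp[\sqrt{w_1}h_1,\dots,\sqrt{w_T}h_T]\big\|_*\le\Lambda\Big(\sum_tw_t\Big)^{1/2}\quad\text{for all }w\in\mathbb R_+^T.\tag{5}$$
*Then, for a universal constant $C_1\ge1$ and every $u\in\mathcal B$,*
$$\sum_{t=1}^T\min\Big\{a_t(\beta_t)_+,\frac{\Lambda R}\tau\Big\}\le C_1\ell^{3/2}\Big(\sum_{t=1}^Ta_t(u)_++\ell^2\Lambda R\Big).$$

The method is deterministic, so the bound holds for adaptively chosen losses. Both $V$ and $u$ may depend on the whole sequence.

### 3.2 Pada-VR: variance reduction with a certificate

SVRG subtracts the tangents at a pivot point. For nonsmooth functions, their average can be a poor lower bound even when the pivot is optimal. We instead subtract affine minorants $m_i\le f_i$ whose average certifies the best lower bound found so far.

**Algorithm 2** Pada-VR

**Input:** $\tau$, $\epsilon$, and the epoch length $T$ and number of epochs $J$ specified in A.2.

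Set $\hat\beta=0$ and let $m_i$ be the tangent of $f_i$ at $0$. Throughout, $m=\frac1n\sum_im_i$ and $\underline F=\min_{\mathcal B}m$.

**for** $J$ epochs **do**

1. Set $\Delta=F(\hat\beta)-\underline F$. Stop if $\Delta\le\epsilon/2$.
2. Start a new copy of PadaGrad with parameters $\tau$ and $\Lambda=n\tau\Delta/R$.
3. For $t=1,\dots,T$, take its prediction $\beta_t$, draw $i_t$ uniformly, and query the tangent $q_t$ of $f_{i_t}$ at $\beta_t$. Give PadaGrad the function
$$a_t=q_t-m_{i_t}+m-\underline F.$$
4. Draw $t$ uniformly from $\{1,\dots,T\}$ and compute $F(\beta_t)$. Replace $\hat\beta$ by $\beta_t$ if this is better.
5. Let $\hat f_i$ be the maximum of $m_i$ and all $q_t$ with $i_t=i$. Replace each $m_i$ by a convex combination of the affine pieces of $\hat f_i$, chosen so that $\min_{\mathcal B}m=\min_{\mathcal B}\frac1n\sum_i\hat f_i$.

**end for**

**Output:** $\hat\beta$ and $\underline F$.

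The combinations in step 5 exist by the minimax theorem and require no queries. The choice in step 2 makes the truncation level in Proposition 2 equal to $n\Delta$. This is large enough to register a gap of $\Delta$ even when a single component is responsible for all of it.

## 4 Optimality

### 4.1 Lower bounds

Let $\mathcal F(s)$ be the class of problems whose subgradients lie in an ellipsoid with semi-axes at most $s_1\ge s_2\ge\cdots$. The algorithm may know these numbers, but not the orientation of the ellipsoid.

**Theorem 3.** *Let $N\ge n$ and let $p$ exceed a sufficiently large polynomial in $N$. Every randomized algorithm that makes at most $N$ queries has, on some problem in $\mathcal F(s)$,*
$$\mathbb E\,F(\hat\beta)-F^{\rm opt}\ge\frac{R}{1000\,N}\max\Big\{\sqrt N\,s_{N+1},\ \max_{41N/n\le d\le n/2}\sqrt d\,s_d\Big\}.$$

The inner maximum is zero if its range is empty. The proof is in A.3. For comparison, Theorem 1 and (2) give the upper bound $\tilde O(R/N)\cdot\max_{\tau<d\le\tau+N}\sqrt d\,s_d$.

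### 4.2 Low effective rank data

Following [1], consider data $x_1,\dots,x_n\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\lambda_j(\boldsymbol\Sigma)=\lambda_0j^{-\alpha}$ and $\alpha\ge1$. With probability $1-\delta$, all the data lies in an ellipsoid with semi-axes
$$s_j=s_1\,j^{(1-\alpha)/2},\tag{6}$$
where $s_1^2=\lambda_0\big(2\ln(ep)+4\ln(n/\delta)\big)$. This follows from Markov's inequality, a union bound, and
$$\mathbb E\exp\Big(\sum_{j\le p}\frac{\zeta_j^2}{4j}\Big)=\prod_{j\le p}\Big(1-\frac1{2j}\Big)^{-1/2}\le\sqrt{ep}$$
for independent standard Gaussians $\zeta_j$. The subgradients of any 1-Lipschitz losses of $\langle x_i,\beta\rangle$ lie in the same ellipsoid.

We take (6), with arbitrary $s_1$, as the definition of decay exponent $\alpha$ for general convex components.

**Corollary 4.** *Fix $\alpha\ge1$ and let $s$ satisfy (6). There is a constant $C_\alpha$ such that, for $C_\alpha\ln^6n\le K\le n/100$ and $p$ sufficiently large, the minimax expected error on $\mathcal F(s)$ after $K$ passes is*
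$$s_1R\;n^{-\min\{1,\alpha/2\}}\,K^{-\alpha/2},$$
*up to factors polylogarithmic in $n$.*

*Proof.* Let $N=nK$. Apply Theorem 1 with $M=s_1$, $\epsilon=s_1RN^{-\alpha}$ and $\tau=\lfloor K/(C_\alpha\ln^6n)\rfloor$. By (2), $\Lambda_{\tau,N}=\tilde O(s_1\max\{K^{1-\alpha/2},N^{1-\alpha/2}\})$, which gives the upper bound. For the lower bound, use the first term of Theorem 3 when $\alpha\le2$ and take $d=\lceil41K\rceil$ when $\alpha\ge2$. □

Table 1: Error after $K$ passes under (6), omitting $s_1R$ and logarithms.

| Method | Oracle | Error |
|---|---|---|
| Stochastic gradient descent | subgradients of $f_i$ | $n^{-1/2}K^{-1/2}$ |
| Any full-batch method (Theorem 3 with $n=1$) | subgradients of $F$ | at least $K^{-\alpha/2}$ |
| Smoothing and variance reduction [11] | proximal maps of $f_i$ | $n^{-1/2}K^{-1}$ |
| Pada-VR | subgradients of $f_i$ | $n^{-\min\{1,\alpha/2\}}K^{-\alpha/2}$ |

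## 5 Discussion

We have shown that low effective rank makes variance reduction effective on nonsmooth problems, and that the trace in the Ada-Full bound measures the resulting complexity. The exponent $\alpha=2$ appears in [1] as the point at which that trace becomes logarithmic in $p$. By Corollary 4, it is also the point at which the gain from querying components reaches the full factor $n$.

Our results count oracle calls. This is the relevant cost when a subgradient requires solving a subproblem, as in structured prediction. All iterates lie in the span of the observed subgradients, but we treat the minimizations and expectations in Algorithms 1 and 2 as exact. We do not obtain a cost per step comparable to that of the sketched methods in [1].

The lower bound also omits the indices $n/2<d\le N$. Optimality remains open for spectra where these indices dominate $\max_d\sqrt d\,s_d$, and for $\alpha>2$ when the number of passes is much larger than $n$.

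# Supplementary Information

## A Analysis

### A.1 Loss bound for PadaGrad

By scaling we take $R=\Lambda=1$, and we replace $M$ by $\max\{1,M\}$. Then $\ell\ge1+\ln(MT)$. Call a round an *expansion* if it enlarges $U$, and *ordinary* otherwise. Let $\mathbf D_t\succeq0$ be the increase of $\mathbf C=\mathbf H^{1/2}$ in round $t$.

Since $L$ is 1-strongly convex, $\phi(v,\cdot)$ is concave and has the 1-Lipschitz gradient $-\beta(v,\cdot)$. Partial minimization preserves convexity, so $\phi(v)$ is convex in $v$ and $\pi$ is log-concave.

We use four lemmas, proved in A.4. The first bounds the cost of learning the geometry.

**Lemma 5.** *The number $k$ of expansions is at most $16\tau\ell$, and $\sum_t\operatorname{tr}\mathbf D_t\le72\ell$.*

In the next two lemmas, $U$, $\mathbf C$, $\beta(v)$ and $\pi$ refer to the start of an ordinary round $t$.

**Lemma 6.** *Let $\delta(v)\ge0$ be the increase of $\phi(v)$ caused by step 4. For every $v\in U\cap\mathcal B$,*
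$$a_t(\beta(v))_+\le(1+\sqrt{2\ell})\,\delta(v)+\tfrac12\operatorname{tr}\mathbf D_t+1/T .$$

**Lemma 7.** *For $v\sim\pi$, the variable $Y=\tau\langle\tilde h_t,\beta(v)-\beta_t\rangle$ satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2/2}$ for all real $\theta$.*

The last lemma allows us to move a truncation inside an expectation.

**Lemma 8.** *Let $A=\mu+W+Y$, where $\mu\in\mathbb R$, $W$ is centered and log-concave (possibly zero), and $\mathbb Ee^{\theta Y}\le e^{\theta^2/2}$ for all real $\theta$. The variables $W$ and $Y$ may be dependent. Then*
$$\min\{\mu_+,1\}\le(5+41\ell)\,\mathbb E\min\{A_+,1\}+111e^{-\ell}.$$

*Proof of Proposition 2.* We track the potential
$$\Psi=-\frac1\tau\ln\int e^{-\tau\phi(v)}\,\gamma_U(dv),$$
which is initially zero.

An expansion adds a unit vector $e\perp U$. The new value of $\phi$ at $v+ce$ is at least the old value at $v$, because the minimum in (3) is over a smaller set. The new Gaussian measure is the product of the old one with a probability measure. Hence $\Psi$ does not decrease.

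Step 5 adds to $\xi$ an independent centered Gaussian $\xi'$ with covariance $\mathbf D_t$. We have
$$\phi(v,\xi+\xi')\ge\phi(v,\xi)-\langle\xi',\beta(v,\xi)\rangle-\tfrac12\|\xi'\|^2 .$$
So this step lowers each $\phi(v)$, and therefore $\Psi$, by at most $\frac12\operatorname{tr}\mathbf D_t$.

Step 4 raises $\Psi$ by
$$I_t=-\tfrac1\tau\ln\mathbb E_\pi e^{-\tau\delta(v)}\ge\tfrac1\tau\mathbb E_\pi\big[1-e^{-\tau\delta(v)}\big]\ge\tfrac12\mathbb E_\pi\min\{\delta(v),1/\tau\}.\tag{7}$$
To compare $I_t$ with the loss, write
$$\tau a_t(\beta(v))=\tau a_t(\beta_t)+\tau\langle h_t,v-\mathbb E_\pi v\rangle+\tau\langle\tilde h_t,\beta(v)-\beta_t\rangle .$$
The second term is centered and log-concave, and Lemma 7 applies to the third. Lemma 8, followed by Lemma 6 and (7), gives
$$\min\{a_t(\beta_t)_+,1/\tau\}\le46\ell\Big(2(1+\sqrt{2\ell})I_t+\tfrac12\operatorname{tr}\mathbf D_t+\tfrac1T\Big)+\frac{111}T.\tag{8}$$

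It remains to bound the final potential $\Psi_T$. Let $\rho=1/(MT)$ and $v'\in U\cap\mathcal B$. The point $\beta=(1-\rho)u+\rho v'$ is feasible in (3) for $v=(1-\rho)\mathbf P_Uu+\rho v'$. Since $\xi$ is centered,
$$\phi(v)\le L(\beta)\le\sum_ta_t(u)_++2\rho MT+\tfrac12 .$$
These points $v$ fill a ball of radius $\rho$ inside $U\cap\mathcal B$. If $k\ge1$, this ball contains a cube of side $2\rho/\sqrt k$, so its Gaussian measure is at least $e^{-O(k\ell)}$. If $k=0$, its measure is one. By Lemma 5,
$$\sum_tI_t\le\Psi_T+\tfrac12\sum_t\operatorname{tr}\mathbf D_t\le\sum_ta_t(u)_++O(\ell^2).$$
Now sum (8) over the ordinary rounds. The expansions add at most $k/\tau\le16\ell$ to the truncated loss. □

### A.2 Convergence of Pada-VR

*Proof of Theorem 1.* Set
$$\ell_0=\ln\frac{3n\tau MR}\epsilon,\qquad T=\lceil Cn\tau\ell_0^{7/2}\rceil,\qquad\ell=1+\ln\frac{12TMR}\epsilon .$$
Then $\ell\le(9+\ln C)\ell_0$. We can therefore fix a universal constant $C$ such that
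$$T\ge4C_1\ell^{7/2}n\tau\quad\text{and}\quad T\ge3n\ln(4n^2).\tag{9}$$
Let $Q=2C_1\ell^{3/2}$ and $J=\lceil2Q\ln(2MR/\epsilon)\rceil$. The number of queries is at most $N=n+J(T+n)=O(n\tau\ell_0^6)$.

Each $m_i$ is always a convex combination of tangents of $f_i$, so $\underline F\le F^{\rm opt}$. Moreover, $\underline F$ never decreases and $F(\hat\beta)$ never increases. Initially $\Delta\le MR$.

Put $\epsilon_*=\max\{\epsilon/2,\ 3\Lambda_{\tau,N}R/(n\tau)\}$. Condition on the start of an epoch with $\Delta>\epsilon_*$, and mark values at its end with a prime.

**The online bound applies.** We have $h_t=\nabla q_t-\nabla m_{i_t}+\nabla m$, and all three gradients lie in the convex hull of $\mathcal G$. The trace in (1) is the nuclear norm of a matrix that is linear in $(g_1,\dots,g_T)$. Its supremum is therefore unchanged when $\mathcal G$ is replaced by its convex hull. The triangle inequality gives (5), because $3\Lambda_{\tau,T}\le n\tau\Delta/R=\Lambda$.

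On $\mathcal B$, every tangent of $f_i$ lies between $f_i-4MR$ and $f_i$, and $m-\underline F\le2MR$. Thus $a_t\le6MR$ and $\|h_t\|\le3M$. Since $6M/\Lambda\le12MR/\epsilon$, Proposition 2 applies with $6M$ in place of $M$ and with the chosen $\ell$. By (9), for every $u\in\mathcal B$,
$$X:=\sum_t\min\{a_t(\beta_t)_+,n\Delta\}\le\frac Q2\sum_ta_t(u)_++\frac{T\Delta}4 .\tag{10}$$

**The comparator measures progress of the lower bound.** Let $u$ minimize $\hat F=\frac1n\sum_i\hat f_i$ on $\mathcal B$, so that $\hat F(u)=\underline F'$. Then
$$a_t(u)_+\le\big(\hat f_{i_t}(u)-m_{i_t}(u)\big)+\big(m(u)-\underline F\big),$$
and both brackets are nonnegative. If no index is drawn more than $2T/n$ times, summing gives
$$\sum_ta_t(u)_+\le2T(\underline F'-\underline F).$$
By the Chernoff bound and (9), this condition fails with probability at most $ne^{-T/(3n)}\le1/(4n)$. In all cases $X\le Tn\Delta$. Hence (10) gives
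$$\mathbb EX/T\le Q\,\mathbb E[\underline F'-\underline F]+\Delta/2.\tag{11}$$

**The learner's loss measures the new upper bound.** Given the past, $a_t(\beta_t)$ is a uniform draw from the $n$ nonnegative numbers
$$y_i=f_i(\beta_t)-m_i(\beta_t)+m(\beta_t)-\underline F,$$
whose mean is $F(\beta_t)-\underline F$. Also $\frac1n\sum_i\min\{y_i,n\Delta\}\ge\min\{\frac1n\sum_iy_i,\Delta\}$. By step 4,
$$\mathbb EX/T\ge\frac1T\sum_t\mathbb E\min\{F(\beta_t)-\underline F,\Delta\}=\mathbb E[F(\hat\beta')-\underline F].\tag{12}$$

**Contraction.** Write $x=\mathbb E[F(\hat\beta')-\underline F]\le\Delta$. By (11) and (12),
$$\mathbb E\Delta'\le x-\frac{x-\Delta/2}Q\le\Big(1-\frac1{2Q}\Big)\Delta .$$
When $\Delta\le\epsilon_*$ we still have $\Delta'\le\Delta$, with $\Delta$ held fixed after stopping. So in both cases
$$\mathbb E\Delta'\le\Big(1-\frac1{2Q}\Big)\Delta+\frac{\epsilon_*}{2Q}.$$
After $J$ epochs the expected gap is at most $\epsilon_*+e^{-J/(2Q)}MR\le\epsilon_*+\epsilon/2$. □

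### A.3 Lower bounds

*Proof of Theorem 3.* Both constructions use at most $d$ uniformly random orthonormal directions, a height $b=R/\sqrt d$ and a tolerance $\eta$. Their subgradients lie in the span of these directions and have norm at most $s_d$. Hence the problems belong to $\mathcal F(s)$. Ties between subgradients are broken by a fixed rule.

In each case we run the algorithm against an *ideal oracle*, which reveals directions one at a time and whose answers depend only on revealed directions. Given the history, an unrevealed direction $v$ is uniform on the unit sphere orthogonal to the revealed ones. For the next query or the output $\beta$, it follows that
$$\Pr\big(|\langle v,\beta\rangle|>\eta/3\big)\le2\exp\big(-(p-d)\eta^2/(18R^2)\big).$$
Call the run *good* if this event never occurs. For $p$ as in the theorem, a union bound shows that the run is good with probability at least $9/10$. We will check that on a good run all ideal answers are true answers, so that the real run is identical.

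**The first term.** This is the classical construction [5]. Take $d=N+1$ and $\eta=b/(4d)$, and let every component be
$$s_d\max_{j\le d}\big(b-j\eta-\langle v_j,\beta\rangle\big).$$
The point $b\sum_jv_j$ shows that $F^{\rm opt}\le0$. At query $t$, the ideal oracle reveals $v_t$ and uses only the terms $j\le t$. On a good run, every later term is strictly smaller than term $t$, so this answer is true.

The direction $v_d$ is never revealed. On a good run, $F(\hat\beta)\ge s_d(b-d\eta-\eta/3)\ge s_db/2$. The expected error is therefore at least $s_{N+1}R/(4\sqrt N)$.

**The second term.** Let $k=\lceil40N/n\rceil\le41N/n\le d$ and $q=\lfloor d/k\rfloor\ge d/(2k)$. Take $\eta=b/(4k)$ and directions $v_{c,j}$ for $c\le q$ and $j\le k$. Write $\beta_{c,j}=\langle v_{c,j},\beta\rangle$ and $\beta_{c,0}=b$. Chain $c$ consists of the $k$ *links*
$$\frac{s_d}{\sqrt2}\big(\beta_{c,j-1}-\beta_{c,j}-\eta\big)_+,\qquad j=1,\dots,k.$$
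Assign the links to distinct components uniformly at random, and set the other components to zero. The point $b\sum v_{c,j}$ shows that $F^{\rm opt}=0$.

Link $(c,j)$ is *open* if $j=1$ or $v_{c,j-1}$ has been revealed. When the component of an open link is queried, the ideal oracle reveals $v_{c,j}$ and answers truthfully. It answers every other query with value and subgradient zero. On a good run this answer is true, because both coordinates of an unopened link are at most $\eta/3$ in absolute value.

Call a link *fast* if its direction is revealed within $n/20$ queries after it opens. Fix one link, and condition on the algorithm's coins, the directions and the positions of all other links. Its position is then uniform on at least $n/2$ remaining components.

Consider the reference run in which all these remaining components always answer zero. It does not depend on the position of the link. The ideal run agrees with it until the link is open and its component is queried. The link is therefore fast with probability at most $(n/20)/(n/2)=1/10$.

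The waiting periods of the links in one chain are disjoint. A completely revealed chain thus has at most $20N/n\le k/2$ links that are not fast. Consequently the expected number of completely revealed chains is at most $q/5$. By Markov's inequality, with probability at least $1-\frac25-\frac1{10}=\frac12$ the run is good and at least $q/2$ chains are incomplete.

For each incomplete chain, the output satisfies
$$\sum_{j=1}^k\big(\hat\beta_{c,j-1}-\hat\beta_{c,j}-\eta\big)_+\ge b-\hat\beta_{c,k}-k\eta\ge b/2 .$$
The expected error is therefore at least
$$\frac12\cdot\frac1n\cdot\frac q2\cdot\frac{s_d}{\sqrt2}\cdot\frac b2\ge\frac{\sqrt d\,s_dR}{16\sqrt2\,kn}\ge\frac{\sqrt d\,s_dR}{1000\,N}.$$
In both constructions, some fixed instance attains at least the average error. □

### A.4 Proofs of supporting results

*Proof of Lemma 5.* Suppose that $k\ge16\tau$, and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of the matrix of expansion gradients. Their product equals the product of the Gram–Schmidt residual norms, so it exceeds $\tau^{-k/2}$.

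We have $\sigma_1\le M\sqrt k$. Applying $\mathbf P_V^\perp$ changes the matrix by rank at most $\tau$, so (5) gives $\sum_{j>\tau}\sigma_j\le\sqrt k$. The geometric mean of the last $k-\tau$ singular values is thus at most $\sqrt k/(k-\tau)\le1/(2\sqrt\tau)$. It follows that
$$2^{k-\tau}\le(M\sqrt{k\tau})^\tau\le(MT)^\tau .$$
Hence $k\le16\tau\ell$ in all cases.

Next consider step 5, and write $\mathbf H_w=\mathbf H+w\tilde h_t\tilde h_t^\top$. For $0<w<w_t$, the range of $\mathbf H_w$ is constant and contains $\tilde h_t$. Minimality of $w_t$ gives
$$\frac d{dw}\operatorname{tr}\mathbf H_w^{1/2}=\tfrac12\tilde h_t^\top\mathbf H_w^{-1/2}\tilde h_t>\tfrac12,$$
where the inverse is taken on the range. Set $w_t=0$ in expansions and $\bar w=\sum_tw_t$. The final covariance then satisfies $\bar w\le2\operatorname{tr}\mathbf C$.

On the other hand, $\operatorname{tr}\mathbf C=\|\mathbf X\|_*$ for $\mathbf X=[\sqrt{w_t}\,\tilde h_t]_t$. Let $E$ be the sum of $V$ and the final $U$. Since $\|\tilde h_t\|^2\le1/\tau$ in ordinary rounds,
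$$\|\mathbf P_E\mathbf X\|_*\le\sqrt{\tau+k}\,\|\mathbf X\|_F\le\sqrt{(1+k/\tau)\bar w}.$$
Also $\mathbf P_E^\perp\tilde h_t=\mathbf P_E^\perp\mathbf P_V^\perp h_t$, so (5) gives $\|\mathbf P_E^\perp\mathbf X\|_*\le\sqrt{\bar w}$. Combining these bounds,
$$\operatorname{tr}\mathbf C\le2\big(1+\sqrt{1+k/\tau}\big)^2\le8+4k/\tau\le72\ell .\qquad\square$$

*Proof of Lemma 6.* Fix $v$. Let $\beta$ and $\beta^+$ be the minimizers in (3) before and after step 4, and let $\delta(v,\xi)$ be the increase of the minimum. Strong convexity and feasibility of $\beta$ give
$$a_t(\beta^+)_++\tfrac12\|\beta-\beta^+\|^2\le\delta(v,\xi)\le a_t(\beta)_+\le M.\tag{13}$$
Moreover, $\nabla_\xi\delta(v,\xi)=\beta-\beta^+$, and this vector is orthogonal to $U$.

Step 5 ensures that $\tilde h_t\tilde h_t^\top\preceq\mathbf C+\mathbf D_t$. We can therefore write $\tilde h_t=\mathbf C^{1/2}y+\mathbf D_t^{1/2}y'$ with $\|y\|^2+\|y'\|^2\le1$. By Young's inequality and (13),
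$$\begin{aligned}
a_t(\beta)&=a_t(\beta^+)+\langle\tilde h_t,\beta-\beta^+\rangle\\
&\le\delta(v,\xi)+\tfrac12\operatorname{tr}\mathbf D_t+\langle\mathbf C^{1/2}y,\nabla_\xi\delta(v,\xi)\rangle .
\end{aligned}\tag{14}$$
Write $\xi=\mathbf C^{1/2}\zeta$ with $\zeta$ standard Gaussian. Gaussian integration by parts and $0\le\delta\le M$ give
$$\begin{aligned}
\mathbb E\langle\mathbf C^{1/2}y,\nabla_\xi\delta\rangle&=\mathbb E\big[\delta(v,\xi)\langle y,\zeta\rangle\big]\\
&\le\sqrt{2\ell}\,\delta(v)+M\,\mathbb E\big(\langle y,\zeta\rangle-\sqrt{2\ell}\big)_+\\
&\le\sqrt{2\ell}\,\delta(v)+Me^{-\ell}.
\end{aligned}$$
Take expectations in (14), using that $a_t$ is affine and $Me^{-\ell}\le1/T$. The resulting upper bound on $a_t(\beta(v))$ is nonnegative, so it also bounds the positive part. □

*Proof of Lemma 7.* Let $\phi_\theta(v)=\mathbb E\,\phi(v,\xi+\theta\tilde h_t)$ and $Z_\theta=\int e^{-\tau\phi_\theta}d\gamma_U$. The function
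$$L(\beta)-\langle\xi+\theta\tilde h_t,\beta\rangle+\tfrac12\theta^2\|\tilde h_t\|^2=\big(L(\beta)-\tfrac12\|\beta\|^2\big)+\tfrac12\|\beta-\theta\tilde h_t\|^2-\langle\xi,\beta\rangle$$
is jointly convex in $(\beta,\theta)$. Hence $\phi_\theta(v)+\frac12\theta^2\|\tilde h_t\|^2$ is jointly convex in $(v,\theta)$. By Theorem 9,
$$\theta\mapsto-\tfrac1\tau\ln Z_\theta+\tfrac12\theta^2\|\tilde h_t\|^2$$
is convex. Its derivative at zero is $-\langle\tilde h_t,\beta_t\rangle$. Differentiation under the integrals is justified because all minimizers lie in $\mathcal B$. Using $\tau\|\tilde h_t\|^2\le1$, we obtain
$$Z_\theta/Z_0\le\exp\big(\tau\theta\langle\tilde h_t,\beta_t\rangle+\theta^2/2\big).$$
Concavity in $\xi$ gives $\phi_\theta(v)\le\phi(v)-\theta\langle\tilde h_t,\beta(v)\rangle$, so that $Z_\theta/Z_0\ge\mathbb E_\pi\exp(\tau\theta\langle\tilde h_t,\beta(v)\rangle)$. The two bounds prove the claim. □

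*Proof of Lemma 8.* The claim is trivial for $\mu\le0$. Lowering $\mu>1$ to $1$ preserves the left side and does not increase the right side. So assume $0<\mu\le1$, and let $\omega^2$ be the variance of $W$.

If $\omega\ge40$, Lemma 10 gives $\Pr(W\ge4)\ge1/e-1/10$, while $\Pr(Y<-3)\le e^{-9/2}$. Thus $\Pr(A\ge1)\ge1/5$, which suffices.

If $\omega<40$, note that $\mathbb EY=0$, and hence
$$\mu\le\mathbb EA_+\le(1+41\ell)\,\mathbb E\min\{A_+,1\}+\mathbb E(W-40\ell)_++\mathbb E(Y-\ell)_+ .$$
By Lemma 10, the second term is at most $40e^{1-\ell}$. The third is at most $\mathbb Ee^{Y-\ell}\le e^{1/2-\ell}$. Their sum is below $111e^{-\ell}$. □

## B Supporting Results

**Theorem 9** (Prékopa [20]). *If a function of $(v,\theta)$ is log-concave, then its integral over $v$ is log-concave in $\theta$. In particular, linear images of log-concave distributions are log-concave.*

**Lemma 10** (Section 5 of [21]). *Let $W$ be a real, centered, log-concave random variable with variance $\omega^2>0$. Then $\Pr(W\ge0)\ge1/e$, the density of $W$ is at most $1/\omega$, and $\Pr(W>x\omega)\le e^{1-x}$ for all $x\ge0$.*
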